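# Sharp transient bounds for the cross-entropy method on objectives with bounded differences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the probability that a short run of the cross-entropy (CE) method, started from the uniform distribution on $\{0,1\}^n$, generates an optimal solution. Suppose that changing one bit changes the objective by at most 1, and that the optimum exceeds the average by $\Delta\ge\sqrt n\log^3 n$. We show that, for every $\eta>0$ and all large $n$, the method with a single elite candidate, randomly chosen parameters and restarts generates an optimum within $2^n\exp(-(2-\eta)\Delta^2/n)$ expected evaluations. For $\Delta=o(n)$, no black-box algorithm can improve the constant 2. We also treat max-cut on graphs of bounded degree without isolated vertices, with a budget of evaluations that is a small multiple of $n$. There a constant smoothing parameter gives, up to an arbitrarily small fraction of the exponent, the largest gain over random search that any CE parameters can give.

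*Keywords:* Cross-entropy method; Discrete optimization; Bounded differences; Max-cut

## 1. Introduction

The cross-entropy (CE) method [11] maximizes a function by sampling candidate solutions and moving the sampling distribution towards the best of them. Costa, Jones and Kroese [3] analysed its standard form on $\{0,1\}^n$. They gave conditions on the smoothing sequence under which an optimal solution is eventually generated, and proved convergence to a unit mass under constant smoothing. They ended with a question that limit theorems do not answer: how should the sample size $N$, the elite fraction $\rho$ and the smoothing sequence be chosen together to make an optimal solution as likely as possible in the short term?

The finite-time bound in [3] does not use the objective function. For a unique optimum and a uniform start, it guarantees a success probability of at most $NT2^{-n}$ in $T$ iterations, which is the level of pure random search. Wu and Kolonko [14] extended the limit theory and showed that convergence is compatible with eventually generating an optimum. Much sharper results are known for benchmark functions, in the literature on estimation of distribution algorithms [7]. We know of no earlier proof that the CE method gains an exponential factor over random search on every instance of an NP-hard problem.

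Our main result (Theorem 2 and Corollary 1) gives such a gain for general objectives with bounded differences. Suppose that bit $i$ can change the objective by at most $c_i\le1$, and that $\mathbf x$ exceeds the average by $\Delta\ge\sqrt n\log^3n$. Then, for large $n$, a run of polynomial cost generates $\mathbf x$ itself with probability at least
$$2^{-n}\exp\Big((2-\eta)\Delta^2\Big/\sum_i c_i^2\Big).$$
The run uses one elite candidate, and its other parameters are drawn at random without reference to the objective. Nothing is assumed about local optima. The exponent is that of McDiarmid's inequality [10], and its constant is the best possible for any black-box algorithm (Proposition 1). Our second result (Theorem 3) concerns the usual implementation, with a fixed sample size and constant smoothing. It answers the question of [3] asymptotically for max-cut on bounded-degree graphs, when the budget is a small multiple of $n$.

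Both results rest on an exact formula for the probability of generating a given solution (Theorem 1). It comes from a size-biased change of measure, a classical device (see, for example, [9]). The upper bound that it implies is a form of the branching-factor bound of Teytaud and Gelly [12]. Our contribution is to show that the CE method attains this bound, and keeps attaining it for long enough to reach the optimal exponent.

The closest algorithmic work is that of Le Gall and Tamaki [8]. For constraint satisfaction problems whose optimum lies well above the average, they sample points above a threshold and search Hamming balls around them. Their analysis, like ours, uses noisy copies of the optimum. Their saving is the smaller of two exponents, one of which is McDiarmid's exponent at a threshold below the optimum. Where our hypothesis holds, the CE method approaches McDiarmid's exponent at the optimum itself. Algorithms that read the constraints of an instance can beat exhaustive search with no hypothesis on $\Delta$ [1,13], and we do not claim to compete with them.

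Section 2 describes the algorithm. Section 3 contains the results and their proofs, and Section 4 discusses their scope.

## 2. The CE algorithm and a class of objective functions

We wish to maximize $S:\{0,1\}^n\to\mathbb R$. Following the notation of [3], a reference vector $\mathbf p\in[0,1]^n$ defines the mass function $f(\mathbf x;\mathbf p)=\prod_i p_i^{x_i}(1-p_i)^{1-x_i}$. The parameters are a sample size $N$, an elite size $N_{\rm b}=1+\lfloor\rho N\rfloor$ with $\rho\in(0,1)$, and smoothing parameters $\alpha_t\in(0,1]$.

**Algorithm 1** (*CE algorithm*). Set $\mathbf p_0=(\frac12,\dots,\frac12)$. For $t=1,2,\dots$:

1. Draw $\mathbf X_t^{(1)},\dots,\mathbf X_t^{(N)}$ independently from $f(\cdot;\mathbf p_{t-1})$.
2. Rank them by $S$, and let $\mathscr B_t$ contain the indices of the best $N_{\rm b}$.
3. Set
$$\mathbf p_t=(1-\alpha_t)\mathbf p_{t-1}+\frac{\alpha_t}{N_{\rm b}}\sum_{k\in\mathscr B_t}\mathbf X_t^{(k)}.\tag{1}$$

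Ties are broken by independent uniform labels attached to the candidates. The quantity that we study is
$$\pi_T(\mathbf x)=\mathbb P\big(\mathbf X_{T+1}^{(1)}=\mathbf x\big)=\mathbb E f(\mathbf x;\mathbf p_T).$$
For pure random search it equals $2^{-n}$.

Let $\bar S$ be the average of $S$ over $\{0,1\}^n$. We call $\Delta=S(\mathbf x)-\bar S$ the *surplus* of $\mathbf x$. We say that $S$ has *differences* $c_1,\dots,c_n$ if changing only the $i$th component never changes $S$ by more than $c_i$, and we write $v=\sum_i c_i^2$. The algorithm uses only ranks, so $S$ may be rescaled to make every $c_i\le1$. We also write
$$H(\mathbf p)=\sum_{\mathbf y}S(\mathbf y)f(\mathbf y;\mathbf p),\qquad V(\mathbf p)=\sum_i c_i^2p_i(1-p_i).$$
All logarithms are natural.

## 3. Transient results

Section 3.1 derives the exact formula. Section 3.2 proves the main result, and Section 3.3 treats constant smoothing.

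### 3.1. The probability of generating a given solution

Fix a target $\mathbf x$. The *planted process* starts from $\mathbf p_0$, and at iteration $t$ it draws $N$ labelled candidates from $f(\cdot;\mathbf p_{t-1})$. Then, independently for each $i$ and with probability $\alpha_t$, it picks one of the first $N_{\rm b}$ candidates uniformly and overwrites its $i$th component with $x_i$. We call the first $N_{\rm b}$ candidates *planted* and the others *rivals*. The update (1) is applied with $\mathscr B_t=\{1,\dots,N_{\rm b}\}$, whatever the performances are.

Let $\mathbb Q$ be the law of this process, which does not depend on $S$. Let $W_T$ be the event that every planted candidate outranks every rival at each iteration $t\le T$. We write $q_{t,i}=|p_{t,i}-x_i|$ and $K=\binom N{N_{\rm b}}$.

**Theorem 1** (*Exact formula*). *For every objective function, every $\mathbf x$ and all parameters,*
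$$\pi_T(\mathbf x)=2^{-n}K^T\,\mathbb Q(W_T)\le 2^{-n}K^T.\tag{2}$$

**Proof.** Let $\mathbb P_0$ be the law of the process that always uses $\mathscr B_t=\{1,\dots,N_{\rm b}\}$ but overwrites nothing. Given $\mathbf p_{t-1}$, the labelled candidates are exchangeable. Hence each of the $K$ possible elite sets contributes equally to the transition kernel of Algorithm 1. Applying this at every iteration gives
$$\pi_T(\mathbf x)=K^T\,\mathbb E_0\big[f(\mathbf x;\mathbf p_T)\mathbf 1_{W_T}\big].$$
If $f(\mathbf x;\mathbf p_{t-1})=0$, then $f(\mathbf x;\mathbf p_t)=0$ almost surely. Otherwise (1) gives
$$\frac{f(\mathbf x;\mathbf p_t)}{f(\mathbf x;\mathbf p_{t-1})}=\prod_{i=1}^n\bigg(1-\alpha_t+\frac{\alpha_t}{N_{\rm b}}\sum_{k=1}^{N_{\rm b}}\frac{\mathbf 1\{X^{(k)}_{t,i}=x_i\}}{1-q_{t-1,i}}\bigg).$$
The $i$th factor is exactly the likelihood ratio produced by the overwriting in component $i$. So $2^nf(\mathbf x;\mathbf p_T)$ is the density of $\mathbb Q$ with respect to $\mathbb P_0$ up to time $T$, and (2) follows. □

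To use (2), we need the laws of the candidates under $\mathbb Q$. For $s\in[0,1]$, let $\mu_s$ be the law of the vector obtained by flipping each component of $\mathbf x$ independently with probability $s/2$. Let $g(s)$ be the mean of $S$ under $\mu_s$, so that $g(1)=\bar S$ and $g(0)=S(\mathbf x)$. Define
$$s_0=1,\qquad s_t=\Big(1-\frac{\alpha_t^2}{N_{\rm b}}\Big)s_{t-1},\qquad u_t=\Big(1-\frac{\alpha_t}{N_{\rm b}}\Big)s_{t-1}.\tag{3}$$

**Lemma 1.** *Under $\mathbb Q$, the $n$ components evolve independently, and*
$$\mathbb E_{\mathbb Q}\,q_{t,i}=\frac{s_t}2,\qquad \mathbb E_{\mathbb Q}\,q_{t,i}(1-q_{t,i})=\frac{s_t}4,\qquad \mathbb E_{\mathbb Q}\frac{q_{t,i}}{1-q_{t,i}}\le1.$$
*At iteration $t$, each rival has law $\mu_{s_{t-1}}$ and each planted candidate has law $\mu_{u_t}$.*

**Proof.** Independence is clear from the construction. Given the past, a planted candidate differs from $\mathbf x$ in component $i$ with probability $(1-\alpha_t/N_{\rm b})q_{t-1,i}$. By (1), the conditional mean of $q_{t,i}$ is therefore $(1-\alpha_t^2/N_{\rm b})q_{t-1,i}$. This gives the first identity and the two laws.

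Write $q=q_{t,i}$. The density of component $i$ with respect to $\mathbb P_0$ is $2(1-q)$, and under $\mathbb P_0$ the variables $q$ and $1-q$ have the same law. Thus
$$\mathbb E_{\mathbb Q}\,q(1-q)=2\mathbb E_0\,q(1-q)^2=\mathbb E_0\,q(1-q)=\tfrac12\mathbb E_{\mathbb Q}\,q,$$
and $\mathbb E_{\mathbb Q}[q/(1-q)]\le2\mathbb E_0q=1$. □

The two different powers of $\alpha_t$ in (3) drive our results. A planted candidate leads its rivals by an amount of order $\alpha_t$, while the rivals advance only by order $\alpha_t^2$. A lead of size $\alpha$ can therefore be maintained for about $\alpha^{-2}$ iterations.

We will use the following standard form of Bernstein's inequality.

**Lemma 2.** *Let $S$ have differences $c_i\le1$, let $\mathbf X\sim f(\cdot;\mathbf p)$, and let $z>0$. Each of $\pm(S(\mathbf X)-H(\mathbf p))$ exceeds $\sqrt{2V(\mathbf p)z}+z$ with probability at most $e^{-z}$. The same holds for $H(\mathbf P)-H(\mathbf p)$, where $\mathbf P$ is any random reference vector with independent components and mean $\mathbf p$.*

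**Proof.** Reveal the components of $\mathbf X$ in order. The martingale increments of $S(\mathbf X)$ have the form $(X_i-p_i)\delta_i$, where $\delta_i$ depends on earlier components and $|\delta_i|\le c_i$. Hence
$$\log\mathbb E e^{\xi(S(\mathbf X)-H(\mathbf p))}\le V(\mathbf p)\big(e^{|\xi|}-1-|\xi|\big),$$
which gives the tail bound [2, Chapter 2]. A candidate drawn from $f(\cdot;\mathbf P)$ has unconditional law $f(\cdot;\mathbf p)$. By Jensen's inequality, $H(\mathbf P)$ therefore satisfies the same moment bound. □

### 3.2. Objective functions with bounded differences

We now show that, with one elite candidate, the upper bound in (2) is attained for long enough to produce McDiarmid's exponent.

**Theorem 2.** *For every $\eta\in(0,1)$ there are $C$ and $n_0$ with the following property. Let $n\ge n_0$, let $S$ have differences $c_i\le1$, and let $\mathbf x$ have surplus $\Delta\ge\sqrt n\log^3n$. Then there are $N\in[n^{1/\eta},n^C]$, $T<n$ and $\alpha_1,\dots,\alpha_T$, depending on $S$ and $\mathbf x$, such that with $N_{\rm b}=1$,*
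$$\pi_T(\mathbf x)\ge\Big(1-\frac1n\Big)2^{-n}N^T\qquad\text{and}\qquad N^T\ge\exp\Big((2-\eta)\frac{\Delta^2}v\Big).\tag{4}$$
*This remains true if each $\alpha_t$ is moved within $(0,1]$ by at most $n^{-3}$.*

**Proof.** Assume that $\bar S=0$. Asymptotic notation refers to $n\to\infty$ with $\eta$ fixed, uniformly in $S$ and $\mathbf x$. Put
$$L=\log n,\quad A=50/\eta,\quad \theta_0=A\sqrt L,\quad \omega=\theta_0\sqrt v,\quad \sigma(s)=\tfrac12\sqrt{vs},\quad \Delta'=(1-1/L)\Delta.$$
We have $|g'|\le\frac12\sum_i c_i\le\frac12\sqrt{nv}\le n/2$, and in particular $2\Delta\le\sqrt{nv}$. Let $s_*=2\Delta/(L\sqrt{nv})$. These bounds and the hypothesis on $\Delta$ give
$$n^{-1/2}\le s_*\le1/L,\qquad g(s_*)\ge\Delta',\qquad \sigma(s_*)^2\ge L^5,\qquad \Delta\ge L^3\sqrt v.\tag{5}$$

The function $g$ need not be monotone, so we work with its record values as $s$ decreases from 1. Define
$$G(s)=\max_{s\le r\le1}g(r),\qquad \varphi(y)=\max\{s\in[0,1]:g(s)\ge y\}\quad(0\le y\le\Delta').$$
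Then $g(\varphi(y))=G(\varphi(y))=y$ and $\varphi(y)\ge s_*$. Also, $G(s)\ge y$ if and only if $s\le\varphi(y)$. The bound on $g'$ gives
$$\varphi(y)-\varphi(y')\ge2(y'-y)/n\qquad(y<y').\tag{6}$$

*Step 1: a family of smoothing sequences.* Fix $\theta\in[\theta_0,2\theta_0]$, and note that $\theta\sigma(s)\le\omega$ for all $s$. Start from $s_0=1$. As long as $G(s_{t-1})+\theta\sigma(s_{t-1})\le\Delta'$, set
$$u_t=\varphi\big(G(s_{t-1})+\theta\sigma(s_{t-1})\big),\qquad \alpha_t=1-\frac{u_t}{s_{t-1}},\qquad s_t=(1-\alpha_t^2)s_{t-1}.$$
This agrees with (3). We have $s_*\le u_t<s_t<s_{t-1}$ and
$$g(u_t)-g(s_{t-1})\ge\theta\sigma(s_{t-1}).\tag{7}$$
By (6), $s_{t-1}-s_t=(s_{t-1}-u_t)^2/s_{t-1}\ge\theta^2v/n^2$. So the construction stops after a finite number $T=T(\theta)$ of steps, and then $G(s_T)>\Delta'-\omega$. Finally, $s_t-u_t=(s_{t-1}-u_t)u_t/s_{t-1}$, which yields the identity
$$\int_{s_t}^{s_{t-1}}\frac{u_t}{(s-u_t)^2}\,ds=1.\tag{8}$$

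*Step 2: one sequence in the family is long.* We show that for some $\theta$,
$$\tfrac12\theta^2T(\theta)\ge\big(2\lambda-o(1)\big)\Delta^2/v,\qquad\text{where }\lambda=1-1/A.\tag{9}$$
Let $J$ be the least integer with $\lambda^J\le s_*$. By (5), $J\le AL$. Put $\sigma_j=\sigma(\lambda^j)$ and $y_j=\min\{G(\lambda^j),\Delta'\}$, so that $0=y_0\le\dots\le y_J=\Delta'$. The sets
$$I_j=\{s:y_j+\omega<G(s)<y_{j+1}-\omega\},\qquad0\le j<J,$$
are disjoint, do not depend on $\theta$, and lie in $(s_T,1]$. For $s\in I_j$ put $\psi_\theta(s)=\varphi(G(s)+\theta\sigma_j)$.

Suppose that $s\in I_j\cap(s_t,s_{t-1}]$. Since $I_j$ is nonempty, $y_j=G(\lambda^j)$. From $G(s)\le G(u_t)\le G(s_{t-1})+\omega$ we get $G(s_{t-1})>G(\lambda^j)$, and so $s_{t-1}<\lambda^j$. Therefore
$$G(s_{t-1})+\theta\sigma(s_{t-1})\le G(s)+\theta\sigma_j<y_{j+1}\le G(\lambda^{j+1}),$$
which means that $u_t\ge\psi_\theta(s)\ge\lambda^{j+1}$. Sum (8) over $t$ and apply the Cauchy–Schwarz inequality. The $I_j$ have total length at most 1, so
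$$T(\theta)\ge\sum_j\int_{I_j}\frac{\lambda^{j+1}\,ds}{(s-\psi_\theta(s))^2}\ge R(\theta)^2,\qquad R(\theta)=\sum_j\int_{I_j}\frac{\lambda^{(j+1)/2}\,ds}{s-\psi_\theta(s)}.\tag{10}$$

We now average over $\theta$. We claim that for every $j$,
$$\sigma_j\int_{\theta_0}^{2\theta_0}\!\!\int_{I_j}\frac{ds\,d\theta}{s-\psi_\theta(s)}\ge(y_{j+1}-y_j-\omega L)\log2.\tag{11}$$
We may assume that $y_{j+1}-y_j>3\omega$, since otherwise the right side is negative. Let $\kappa=\theta_0\sigma_j$, so that $1\le\kappa\le\omega/2$. Substitute $y=G(s)+\theta\sigma_j$. The left side becomes the integral of $1/(s-\varphi(y))$ over the region
$$\{(s,y):s\in I_j,\ \kappa\le y-G(s)\le2\kappa\}.$$
For each $y\in(y_j+2\omega,\,y_{j+1}-\omega)$, this region contains every $s\in(\varphi(y-\kappa),\varphi(y-2\kappa)]$. Write $D(y)=\varphi(y-\kappa)-\varphi(y)$. The integral over these $s$ equals
$$\log\frac{D(y-\kappa)+D(y)}{D(y)}\ \ge\ \log2+\tfrac12\log D(y-\kappa)-\tfrac12\log D(y),$$
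by the inequality of arithmetic and geometric means. On integrating in $y$, the last two terms cancel except on two intervals of length $\kappa$. By (6), $-L\le\log D\le0$, so together they contribute at least $-\kappa L/2\ge-\omega L/4$. The left side of (11) is thus at least $(y_{j+1}-y_j-3\omega)\log2-\omega L/4$. This proves (11) for large $n$.

Since $\lambda^{(j+1)/2}/\sigma_j=2\sqrt{\lambda/v}$, summing (11) gives
$$\int_{\theta_0}^{2\theta_0}R(\theta)\,d\theta\ \ge\ 2\sqrt{\lambda/v}\,(\Delta'-J\omega L)\int_{\theta_0}^{2\theta_0}\frac{d\theta}\theta.$$
By (5), $J\omega L\le A^2L^{5/2}\sqrt v=o(\Delta)$. Hence $\theta R(\theta)\ge(2\sqrt\lambda-o(1))\Delta/\sqrt v$ for some $\theta$, and (9) follows from (10).

Fix this $\theta$ and set
$$N=\Big\lfloor\exp\Big(\tfrac12\big(\theta-10\sqrt L\big)^2\Big)\Big\rfloor.$$
Then $n^{1/\eta}\le N\le n^{2A^2}$ and $\log N\ge(1-20/A)\theta^2/2$. By (9), $T\log N\ge(2-42/A-o(1))\Delta^2/v$. This proves the second inequality in (4).

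*Step 3: the planted candidate always wins.* Move each $\alpha_t$ by at most $n^{-3}$, and recompute $s_t$ and $u_t$ from (3). For $t\le\min\{T,n\}$ they change by at most $2n^{-2}$. Fix such a $t$ and write $\sigma=\sigma(s_{t-1})$. By (5), (7) and $|g'|\le n/2$, the new values satisfy
$$g(u_t)-g(s_{t-1})\ge\theta\sigma-1,\qquad\sigma\ge L^2.$$
Let $z=3L$ and $z'=z+\log N$. Each of the following statements fails with $\mathbb Q$-probability at most $n^{-3}$:

(a) the planted candidate has performance at least $g(u_t)-2\sigma\sqrt z-z$;

(b) $H(\mathbf p_{t-1})\le g(s_{t-1})+2\sigma\sqrt z+z$;

(c) $V(\mathbf p_{t-1})\le(\sigma+\sqrt z)^2$;

(d) every rival has performance at most $H(\mathbf p_{t-1})+\sqrt{2V(\mathbf p_{t-1})z'}+z'$.

Statements (a) and (b) follow from Lemmas 1 and 2, because $V\le2\sigma^2$ for both $\mu_{u_t}$ and $\mu_{s_{t-1}}$. For (c), Lemma 1 shows that $V(\mathbf p_{t-1})$ is a sum of independent $[0,1]$-valued variables with total mean $\sigma^2$, so Bernstein's inequality for sums applies. Statement (d) follows from Lemma 2, applied given $\mathbf p_{t-1}$, and a union bound.

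We have $z'=O(L)$ and $\sqrt{2z'}\le\theta-10\sqrt L+\sqrt{6L}$. So when (a)–(d) hold, the planted candidate beats every rival by at least
$$\big(10-4\sqrt3-\sqrt6\big)\sigma\sqrt L-O(L)>0.$$
Hence $\mathbb Q(W_{\min\{T,n\}})\ge1-4n^{-2}\ge1-1/n$. If $T\ge n$, Theorem 1 would give $\pi_n(\mathbf x)\ge(1-1/n)(N/2)^n>1$. So $T<n$, and Theorem 1 gives the first inequality in (4). □

The parameters in Theorem 2 depend on the solution being sought. However, guessing one smoothing parameter accurately enough costs a factor $n^3$, while one iteration gains the much larger factor $N$. The parameters can therefore be chosen at random.

**Corollary 1** (*Parameters independent of the objective*). *For every $\eta\in(0,1)$ there is a $C$ such that the following holds for all large $n$. Take $N_{\rm b}=1$, draw $N$ uniformly from $\{2,\dots,\lfloor n^C\rfloor\}$, draw $\alpha_1,\dots,\alpha_n$ independently and uniformly from $(0,1]$, and run $n$ iterations. Then for every $S$ with differences $c_i\le1$, each $\mathbf x$ with surplus $\Delta\ge\sqrt n\log^3n$ is generated with probability at least*
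$$2^{-n}\exp\big((2-\eta)\Delta^2/v\big).$$
*With independent restarts, the expected number of evaluations until $\mathbf x$ is generated is at most $2^n\exp(-(2-\eta)\Delta^2/v)$.*

**Proof.** Apply Theorem 2 with $\eta'=\eta/8$, and let $N$ and $T$ be the values it provides. With probability at least $n^{-C-3T}$, the random parameters are among those for which (4) holds. Since $n^3\le N^{3\eta'}$, the run generates $\mathbf x$ with probability at least
$$\tfrac12n^{-C}2^{-n}N^{(1-3\eta')T}\ \ge\ \tfrac12n^{-C}2^{-n}\exp\big((2-7\eta')\Delta^2/v\big).$$
A run uses at most $n^{C+1}$ evaluations. Since $\Delta^2/v\ge\log^6n$, the polynomial factors are absorbed by $\exp(\eta'\Delta^2/v)$. □

A standard needle argument shows that the constant 2 cannot be improved, even by an algorithm that sees objective values and not only ranks.

**Proposition 1.** *Let $0<\Delta\le n/4$. Consider any randomized algorithm that accesses $S$ only by evaluating it. There is an $S$ with differences $c_i=1$, whose unique optimum has surplus at least $\Delta$, for which the expected number of evaluations until the optimum is evaluated is at least*
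$$2^n\exp\big(-2\Delta^2/n-O(\Delta^4/n^3+\log n)\big).$$

**Proof.** Let $|\mathbf y|$ be the number of ones in $\mathbf y$, and let $k=\lceil n/2+\Delta\rceil$. For each $\mathbf x$ with $|\mathbf x|=k+1$, define
$$S_{\mathbf x}(\mathbf y)=\min\{|\mathbf y|,k\}+\mathbf 1\{\mathbf y=\mathbf x\}.$$
This function has differences 1 and average at most $n/2+2^{-n}$. Its unique optimum $\mathbf x$ has value $k+1$. An evaluation at $\mathbf y$ reveals only whether $\mathbf y=\mathbf x$. For uniformly random $\mathbf x$, any algorithm therefore needs at least $\frac12\binom n{k+1}$ evaluations on average. Stirling's formula completes the proof. □

**Remark 1.** For $\sqrt n\log^3n\le\Delta=o(n)$, the error term above is $o(\Delta^2/n)$. The minimax number of evaluations on this class is then $2^n\exp(-(2+o(1))\Delta^2/n)$, and the CE method with restarts comes arbitrarily close to the constant 2.

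### 3.3. Constant smoothing parameter

We next fix $N$ and $N_{\rm b}$ and use constant smoothing. We consider max-cut, the running example of [3]. Here $S(\mathbf y)$ is the number of edges $\{i,j\}$ with $y_i\ne y_j$. The two trivial partitions are allowed and have value 0.

**Theorem 3.** *Fix $d\ge1$, $N>N_{\rm b}\ge1$ and $\eta\in(0,1)$. There is an $a_0$ such that, for each fixed $a\ge a_0$ and all large $n$, the following holds with $\alpha_t=\alpha=a/\sqrt n$ and $T=\lfloor n/a^2\rfloor$. For every simple graph on $n$ vertices with all degrees between $1$ and $d$, and every maximum cut $\mathbf x$,*
$$2^{-n}K^{(1-\eta)T}\le\pi_T(\mathbf x)\le2^{-n}K^T.$$
*In particular, independent restarts generate $\mathbf x$ within $(2-\delta)^n$ expected evaluations, for some $\delta>0$ independent of $n$ and of the graph.*

**Proof.** Below, $c$ and $C$ denote positive constants that depend only on $d$ and $N$ and may change from line to line. We take $a\ge1$ and then $n$ large in terms of $a$. Expectations are under $\mathbb Q$. By Theorem 1, it suffices to prove
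$$\log\mathbb Q(W_T)\ge-Ca^{-1/4}T.\tag{12}$$

Let $M$ be a maximal matching. Every vertex is matched or adjacent to a matched vertex, so $|M|\ge n/(2d)$. Cut each edge of $M$ with an independent random orientation, and place the other vertices at random. Every other edge is then cut with probability $\frac12$. Hence $\mathbf x$ has surplus $\Delta\ge|M|/2\ge n/(4d)$.

For max-cut, $g(s)=\bar S+(1-s)^2\Delta$. For $t\le T$, (3) gives $s_{t-1}\ge\frac14$ and $1-s_{t-1}\ge c(t-1)/T$. Therefore
$$g(u_t)-g(s_{t-1})\ge2\Delta(1-s_{t-1})(s_{t-1}-u_t)\ge ca\sqrt n\,\frac{t-1}T.\tag{13}$$
By Lemma 2 applied to $S/d$, each deviation considered in that lemma exceeds $\gamma\sqrt n$ with probability at most $e^{-c\gamma^2}$, for $0<\gamma\le\sqrt n$.

Let $\mathbf Y$ be the first planted candidate at iteration $t$. Let $U_t$ be the probability that a given rival ranks below $\mathbf Y$, conditional on $\mathbf p_{t-1}$, on $\mathbf Y$ and on its label. Given all planted candidates and their labels, the rivals are independent. The conditional probability of $W_T$ is then $\prod_t(\min_kU_{t,k})^{N-N_{\rm b}}$, where $U_{t,k}$ is the analogue of $U_t$ for the $k$th planted candidate. Each $U_{t,k}$ has the law of $U_t$. Bounding the minimum below by the product and using Jensen's inequality, we obtain
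$$\log\mathbb Q(W_T)\ge-N^2\sum_{t=1}^T\mathbb E|\log U_t|.\tag{14}$$

We first bound the second moment of $\log U_t$. Put $\beta=\alpha/N_{\rm b}$. Given $\mathbf p_{t-1}$, the density of $\mathbf Y$ with respect to $f(\cdot;\mathbf p_{t-1})$ is $\ell=\prod_i\ell_i$, where
$$\ell_i=1-\beta+\beta\,\frac{\mathbf 1\{Y_i=x_i\}}{1-q_{t-1,i}}.$$
Under $f(\cdot;\mathbf p_{t-1})$, the variable $\ell_i$ has mean 1 and variance $\beta^2q_{t-1,i}/(1-q_{t-1,i})$. For $r>0$ we have $r-1\le r\log r\le r(r-1)$ and $r\log^2r\le(r-1)^2$. Together with Lemma 1, these give
$$0\le\mathbb E\log\ell_i\le\alpha^2,\qquad\mathbb E\log^2\ell_i\le\alpha^2.$$
The $\ell_i$ are independent under $\mathbb Q$, so $\|\log\ell\|_2\le a^2+a$.

If $\mathbf Y$ were drawn from $f(\cdot;\mathbf p_{t-1})$, then $U_t$ would be uniform on $[0,1]$. Hence $Z=\log(U_t^{-1/2}/\ell)$ satisfies $\mathbb Ee^Z=2$, and so $\mathbb EZ_+^2\le2$. Since $|\log U_t|\le2Z_++2|\log\ell|$, we get $\|\log U_t\|_2\le7a^2$. By the Cauchy–Schwarz inequality, for every $y\in(0,1)$,
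$$\mathbb E|\log U_t|\le\mathbb E\big[|\log U_t|\,\mathbf 1\{U_t\ge y\}\big]+7a^2\,\mathbb Q(U_t<y)^{1/2}.\tag{15}$$

Suppose first that $t-1\ge T/\sqrt a$. By (13), the mean performance of $\mathbf Y$ exceeds that of a rival by at least $c\sqrt{an}$. Lemmas 1 and 2 give $\mathbb E(1-U_t)\le2e^{-ca}$. Take $y=\frac12$ in (15), and use Markov's inequality and the bound $|\log r|\le2(1-r)$ on $[\frac12,1]$. This gives
$$\mathbb E|\log U_t|\le Ca^2e^{-ca}.\tag{16}$$

Now suppose that $t-1<T/\sqrt a$, and put $\gamma=a^{1/8}$. Since $g(u_t)\ge g(s_{t-1})$, with probability at least $1-2e^{-c\gamma^2}$ we have
$$S(\mathbf Y)\ge H(\mathbf p_{t-1})-2\gamma\sqrt n.\tag{17}$$
The second-order terms in the orthogonal expansion of $S$ show that its variance under $f(\cdot;\mathbf p)$ is at least
$$4\sum_{\{i,j\}\in M}p_i(1-p_i)p_j(1-p_j).$$
At $\mathbf p=\mathbf p_{t-1}$, the terms $4p_i(1-p_i)p_j(1-p_j)$ are independent and bounded. By Lemma 1, each has mean $s_{t-1}^2/4\ge1/64$. So the variance is at least $cn$ with probability $1-O(1/n)$.

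We use the following case of Janson's central limit theorem [6, Theorem 2]. A sum of $m$ uniformly bounded random variables, with a dependency graph of bounded degree and variance at least a constant times $m$, is asymptotically normal as $m\to\infty$. This applies to the edge indicators along any sequence of our graphs and reference vectors with variance at least $cn$. Hence the normal approximation is uniform over them.

Whenever the variance bound and (17) both hold, it follows that
$$U_t\ge\Phi(-C\gamma)-o(1)\ge e^{-C\gamma^2},$$
where $\Phi$ is the standard normal distribution function. Taking $y=e^{-C\gamma^2}$ in (15) gives
$$\mathbb E|\log U_t|\le C\gamma^2+7a^2\big(3e^{-c\gamma^2}\big)^{1/2}\le Ca^{1/4}.\tag{18}$$
There are at most $T/\sqrt a+1$ iterations of this second kind. Substituting (16) and (18) into (14) proves (12).

For the last assertion, one run costs $N(T+1)$ evaluations, and the expected number of runs is at most $1/\pi_T(\mathbf x)$. □

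**Remark 2** (*Joint choice of the parameters*). Since $K\le2^N$, Theorem 1 shows that no choice of $N$, $\rho$ and $\{\alpha_t\}$ generates a given $\mathbf x$ within $B$ evaluations with probability greater than $B\,2^{B-n}$. On the other hand, $K\ge2^N/(N+1)$ when $N_{\rm b}=\lfloor N/2\rfloor$. Given $\eta$, take $N$ large and apply Theorem 3 with $\eta/2$. Each maximum cut is then generated within $B=N(T+1)$ evaluations with probability at least $2^{(1-\eta)B-n}$. Varying $a$ makes $B/n$ tend to any sufficiently small positive constant. In this range, an asymptotically best choice is
$$N\text{ a large constant},\qquad\rho\approx\tfrac12,\qquad\alpha\approx T^{-1/2},$$
and the probability of generating the optimum nearly doubles per evaluation.

## 4. Discussion and conclusion

The parameters that are best in the short term differ from those suggested by limit theory. From (1),
$$1-q_{T,i}\le\tfrac12\Big(1+\sum_{t\le T}\alpha_t\Big).$$
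For the sequence $\alpha_t=1/(nt)$, which guarantees eventual success [3], this gives $\pi_T(\mathbf x)\le eT2^{-n}$ on every objective. A run of polynomial cost then gains only a polynomial factor over random search.

Our exponential gains instead use the random fluctuations of the reference vector. These fluctuations are known as genetic drift, and parameters are usually chosen to suppress them [4,5]. Here they give every sufficiently good solution a chance of being approached, and selection multiplies that chance by almost $\binom N{N_{\rm b}}$ at each iteration.

The results have definite limits. The success probabilities that we guarantee are still exponentially small. The sample size in Theorem 2 is a polynomial of high degree, and the constant $\delta$ in Theorem 3 is small. Infinite penalties for constraints violate the bounded-difference hypothesis, so Theorem 2 does not cover them.

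Two questions remain open. When $\Delta=\varepsilon n$ with $\varepsilon$ fixed, Corollary 1 and Proposition 1 differ by a term of order $\varepsilon^4n$ in the exponent, and we do not know whether the CE method can close this gap. We also do not know whether the exponent in Corollary 1 can be reached with monotone smoothing sequences.
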